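# The focused information criterion under large local misspecification and for many submodels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The high-dimensional focused information criterion of Gueuning and Claeskens rests on an expansion proved for one fixed submodel, when $s_n=o(n^{1/4})$ coefficients are of order $n^{-1/2}$. We consider regression likelihoods with a linear predictor and a deterministic design. We show that the random part of this expansion holds simultaneously over a family $\mathcal A$ of submodels with at most $d$ parameters. In regular cases the error is of order $\sqrt{NL/n}$, where $L=1+\log|\mathcal A|$ and $N\asymp d+s_n+L+\log n$, and this order is attained in logistic regression. For a single submodel, both $s_n$ and $d$ may thus be $o(n)$. The usual linear bias formula holds for $N=o(\sqrt n)$ and can fail beyond that range. We obtain a corresponding expansion for the desparsified Lasso in arbitrary submodels, including those that omit active variables.

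Keywords: Concentration inequality; Desparsified estimator; Focused information criterion; Local misspecification; Variable selection.

Running headline: FIC for many submodels

## 1 Introduction

We study the expansion behind the focused information criterion (FIC) when three quantities grow with the sample size $n$: the amount of misspecification, the size of the candidate submodels, and their number. The FIC of Claeskens and Hjort (2003) ranks submodels by the mean squared error (MSE) with which they estimate one quantity, the focus. Gueuning and Claeskens (2017), hereafter GC, allowed the widest model to have diverging dimension. Their main theorem treats one fixed submodel, with $s_n=o(n^{1/4})$ coefficients of order $n^{-1/2}$.

For example, take logistic regression with well-conditioned sub-Gaussian covariates and bounded linear predictors in the narrow model. We prove that a submodel estimator is asymptotically normal about a deterministic centre, with exactly the variance used by the FIC, as soon as $s_n$ and the size of the submodel are $o(n)$. The remainder satisfies a sub-Gaussian tail bound. The expansion therefore also applies to a submodel chosen from the data, and we find the sharp trade-off between the amount of misspecification and the number of candidates.

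For a recent account of focused selection, see Claeskens and Hjort (2026). Pandhare and Ramanathan (2023) develop a robust desparsified FIC for generalized linear models. Jullum and Hjort (2017) and Claeskens et al. (2019) replace local misspecification by a fixed wide model, using least false parameters (White, 1982) in candidate models of fixed dimension.

The closest results concern M-estimation with growing dimension $d$. Centring at the true parameter requires $d=o(\sqrt n)$ in general (Portnoy, 1988). For robust regression, Mammen (1989) obtains an expansion under $hn^{1/3}(\log n)^{2/3}\to0$, where $h$ is the maximal leverage. For Z-estimators, Lin et al. (2024) obtain a linear term, an explicit bias, and a remainder of order $\sqrt{d/n}+d^{3/2}/n$ up to logarithms. Both results stop at $d\approx n^{2/3}$. For our class of models we remove the term $d^{3/2}/n$, at the price of a centre that has no closed form in the largest range.

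Lei et al. (2018) prove normality about the mean for $d\asymp n$. They require a strongly convex loss, errors that are smooth functions of Gaussian variables, and conditions on leave-one-predictor-out residuals. Sur and Candès (2019) treat logistic regression with $d\asymp n$ and Gaussian covariates. Chang and Kuchibhotla (2026) reach large dimensions by changing the estimator. All these papers concern a single model. Kuchibhotla (2018) gives expansions about least false parameters that are uniform over submodels. His remainders are bounded without being centred, which in general restricts the submodels to size $o(\sqrt n)$.

As in Lei et al. (2018), we regard the estimator as a function of independent responses and bound its sensitivity. The main step, Lemma 2, bounds the effect of all single-response replacements at once. It permits discrete responses and does not require all fitted linear predictors to be consistent.

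Section 2 gives the framework. Section 3 treats maximum likelihood and Section 4 the desparsified Lasso. Section 5 draws consequences for the criterion. Section 6 contains examples showing sharpness, and Section 7 discusses limitations. The proofs are in Section 8.

## 2 Model, notation and limitations of the existing FIC theory

### 2.1 Notation and framework

Let $Y_1,\dots,Y_n$ be independent, where $Y_i$ has density $f_i(y\mid x_i^\top\beta_n)$ and the covariates $x_i$ are deterministic. The dependence of $f_i$ on $i$ permits offsets. The true and narrow parameters are
$$\beta_n=(\theta_0,\gamma_0+\delta/\sqrt n),\qquad \beta_0=(\theta_0,\gamma_0).$$
Here $\theta\in\mathbb R^p$ is protected and $\gamma\in\mathbb R^{q_n}$ is subject to selection. Submodel $S\subseteq\{1,\dots,q_n\}$ estimates $\beta_S=(\theta,\gamma_S)$, of length $d_S=p+|S|$, and fixes the other coordinates at their narrow values. The subscripts $S$, $\theta$ and $\gamma$ select the corresponding coordinates.

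Let $w_i>0$ be the Fisher information of $f_i$ at $x_i^\top\beta_0$, and let $J=n^{-1}\sum_iw_ix_ix_i^\top$. Its blocks are denoted by $J_S$, $J_{S\gamma}$ and $J_{\gamma\gamma}$. We standardize the linear predictor and write
$$\ell_i(y,t)=\log f_i(y\mid x_i^\top\beta_0+t/\sqrt{w_i}),\qquad \psi_i=\partial_t\ell_i,\qquad D_i=-\partial_t^2\ell_i,\qquad \xi_i=\psi_i(Y_i,0).$$
The narrow model corresponds to $t=0$ and the truth to $t=\tau_i$, where
$$\tau_i=\sqrt{w_i/n}\;x_{i,\gamma}^\top\delta,\qquad \|\tau\|^2=\delta^\top J_{\gamma\gamma}\delta. \tag{1}$$
Norms without a subscript are Euclidean or operator norms. Expectations refer to the true law.

We measure misspecification by $\|\tau\|^2$. Suppose that $\delta$ has $s_n$ nonzero entries, all bounded. Then $\|\tau\|^2=O(s_n)$ if the active block of $J$ has bounded eigenvalues, and $\|\tau\|^2=O(s_n^2)$ if only its entries are bounded.

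### 2.2 The focused information criterion

The focus is $\mu_{\rm true}=\mu(\beta_n)$, and $\hat\mu_S$ is its plug-in estimator in submodel $S$. Let $\dot\mu$ be the gradient of $\mu$ at $\beta_0$. When $J_S$ is invertible and $\dot\mu_S\ne0$, put
$$\sigma_S^2=\dot\mu_S^\top J_S^{-1}\dot\mu_S,\qquad v_{S,i}=\frac{\sqrt{w_i}\,x_{i,S}^\top J_S^{-1}\dot\mu_S}{\sqrt n\,\sigma_S},\qquad Z_S=v_S^\top(\xi-E\xi). \tag{2}$$
The vector $v_S$ has unit length. The linear bias is
$$b_S^{\rm lin}=\dot\mu_S^\top J_S^{-1}J_{S\gamma}\delta-\sqrt n\{\mu_{\rm true}-\mu(\beta_0)\}. \tag{3}$$
GC write $\dot\mu_\gamma^\top\delta$ for the last term. The two versions coincide for a linear focus. They differ by $O(\|\delta\|^2/\sqrt n)$ if the Hessian of $\mu$ has bounded operator norm.

Theorem 1 of GC approximates $\sqrt n(\hat\mu_S-\mu_{\rm true})$ by a $\mathcal N(b_S^{\rm lin},\sigma_S^2)$ variable, and the FIC estimates $(b_S^{\rm lin})^2+\sigma_S^2$. That theorem requires $s_n=o(n^{1/4})$ and a fixed $S$. In particular, it does not cover the outcome of a search through a growing family of submodels.

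## 3 FIC for many submodels fitted by maximum likelihood

We take $\hat\beta_S$ to be the root of the likelihood equations nearest to $\beta_{0,S}$ in the norm given by $J_S$. If there is no unique such root, we set $\hat\beta_S=\beta_{0,S}$. For a concave log-likelihood, the root constructed below is the unique global maximizer. The least false parameter $\beta_S^*$ is defined in the same way from the expected likelihood equations, and
$$b_S^*=\sqrt n\{\mu(\beta_S^*,\gamma_{0,S^c})-\mu_{\rm true}\}.$$

Let $\mathcal V_S\subset\mathbb R^n$ be the column space of the matrix with rows $\sqrt{w_i}\,x_{i,S}^\top$, and let $P_S$ be the orthogonal projection onto it. For an integer $N\ge 1$, define
$$\pi_N(u)=\max_{|I|\le N}\sum_{i\in I}u_i^2,\qquad \Pi_S(N)=\max_{u\in\mathcal V_S,\ \|u\|=1}\pi_N(u),\qquad h_S=\Pi_S(1).$$
Thus $h_S$ is the maximal leverage, and $\Pi_S(N)$ is the largest share of the information in any direction that $N$ observations carry. Such quantities occur in multiple-case diagnostics (Cook and Weisberg, 1982) and in covariance estimation (Adamczak et al., 2010).

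Let $\mathcal A$ be a deterministic family of submodels for which (2) is defined, and put $d=\max_{S\in\mathcal A}d_S$. Fix $\kappa\ge1$ and an integer
$$N\ge d+\|\tau\|^2+\kappa+\log n.$$
The following conditions are required for all $i$ and all $S\in\mathcal A$, with one constant $K\ge1$. In this section the positive constants $c$, $C$ and $C_1$ depend only on $K$.

**(C1)** The function $\ell_i(y,\cdot)$ is three times continuously differentiable on $\mathbb R$. For all $y$ and $t$,
$$|D_i(y,0)|\le K,\qquad D_i(y,t)+K\ge1,\qquad |\partial_tD_i(y,t)|\le K\{D_i(y,t)+K\}.$$

**(C2)** We have $\sup_tE|\psi_i(Y_i,t)-E\psi_i(Y_i,t)|^3\le K$, and
$$|E\xi_i-\tau_i|\le K\min(|\tau_i|,\tau_i^2),\qquad |{\rm Var}\,\xi_i-1|+|ED_i(Y_i,0)-1|\le K|\tau_i|.$$

**(C3)** There are a product set $\mathcal Y=\prod_i\mathcal Y_i$ with $\mathbb P(Y\in\mathcal Y)\ge1/2$ and a number $B\ge1$ such that $|\psi_i(y,t)-\psi_i(y',t)|\le B$ for all $y,y'\in\mathcal Y_i$ and all $t$.

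**(C4)** On the set $(\beta_S-\beta_{0,S})^\top J_S(\beta_S-\beta_{0,S})\le1/K$, the focus has a continuous Hessian $\ddot\mu_S$ with respect to $\beta_S$, and $|b^\top\ddot\mu_Sb|\le K\sigma_S\,b^\top J_Sb$ for all $b$.

**(C5)** $B^2\,\Pi_S(N)\le c$, for a sufficiently small $c$.

Condition (C1) is a nonconcave variant of the self-concordance used by Bach (2010). Condition (C4) holds for every linear focus. Direct differentiation gives (C1)–(C3), with $\mathbb P(Y\in\mathcal Y)\to1$, in the following models:

- logistic regression with bounded $x_i^\top\beta_0$, where $B=O(1)$;
- linear regression with Student or logistic errors of known scale, where $B=O(1)$;
- normal linear regression with known variance, where $B=O(\sqrt{\log n})$;
- Poisson regression with bounded $x_i^\top\beta_0$ and $\tau_i$, where $B=O(\log n)$.

We say that the curvature is bounded if $D_i(y,t)\le K$ for all $i,y,t$. This is so in the first three cases. Put
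$$\rho_S^2=\begin{cases}h_S^2+\pi_N(v_S)&\text{if the curvature is bounded,}\\ h_S^2+N\|v_S\|_\infty^2&\text{otherwise.}\end{cases} \tag{4}$$

Let $\tilde{\mathbb P}$ be the law of $Y$ given $Y\in\mathcal Y$, which is again a product measure. Write $D^0={\rm diag}\{D_i(Y_i,0)\}$.

**Lemma 1.** *Under (C1)–(C3), there is a constant $C_1$ for which the set $G_S\subseteq\mathcal Y$ defined by*
$$\|P_S\xi\|\le C_1B\sqrt N,\qquad \|P_S(D^0-I)P_S\|\le C_1\sqrt{\Pi_S(N)},\qquad \|P_S(D^0-I)v_S\|\le C_1\rho_S \tag{5}$$
*has $\tilde{\mathbb P}$-probability at least $1-e^{-9N}$.*

We regard $R_S=\sqrt n\{\hat\mu_S-\mu(\beta_0)\}/\sigma_S-Z_S$ as a function of the responses. For $y,y'\in\mathcal Y$, let $y^{(i)}$ be $y$ with its $i$th entry replaced by $y_i'$.

**Lemma 2.** *Assume (C1)–(C5) and let $y\in G_S$. Then the root $\hat\beta_S$ exists and is a strict local maximizer. For every $y'\in\mathcal Y$,*
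$$\sum_{i:\,y^{(i)}\in G_S}\{R_S(y^{(i)})-R_S(y)\}^2\le CB^4\rho_S^2.$$

The remainder $R_S$ may diverge, but it is insensitive to the data. This leads to the main result.

**Theorem 1.** *Assume (C1)–(C5). There are deterministic numbers $b_S$, not depending on $\kappa$ or $N$, such that with probability at least $\mathbb P(Y\in\mathcal Y)-3|\mathcal A|e^{-\kappa}$ all the roots $\hat\beta_S$ exist and*
$$\big|\sqrt n(\hat\mu_S-\mu_{\rm true})-b_S-\sigma_SZ_S\big|\le C\sigma_SB^2\rho_S\sqrt\kappa\qquad\text{for all }S\in\mathcal A. \tag{6}$$
*The centres satisfy*
$$|b_S-b_S^*|\le C\sigma_SB\rho_S\sqrt{d_S},\qquad |b_S-b_S^{\rm lin}|\le C\sigma_SB\rho_S\sqrt{d_S+\|\tau\|^2}. \tag{7}$$
*Moreover, $|{\rm Var}\,Z_S-1|\le C\rho_S$ and $\sup_z|\mathbb P(Z_S\le z)-\Phi(z)|\le C\rho_S$, where $\Phi$ is the standard normal distribution function.*

**Corollary 1.** *Let $L=1+\log|\mathcal A|$ and $N=\lceil d+\|\tau\|^2+L+\log n\rceil$. Assume (C1)–(C4), $\mathbb P(Y\in\mathcal Y)\to1$ and $B^2\max_S\Pi_S(N)\to0$. Then*
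$$\max_{S\in\mathcal A}\ \sigma_S^{-1}\big|\sqrt n(\hat\mu_S-\mu_{\rm true})-b_S-\sigma_SZ_S\big|=O_P\big(B^2\sqrt L\,\max_S\rho_S\big).$$

Call the problem regular if, in addition, $B=O(1)$ and $\max_S\rho_S^2=O(N/n)$. The latter holds when $\|v_S\|_\infty=O(n^{-1/2})$ and $h_S=O(\sqrt{N/n})$ uniformly in $S$. Table 1 gives the resulting errors.

| Centre | Uniform error | Negligible when |
|---|---|---|
| $b_S$ | $\sqrt{NL/n}$ | $NL=o(n)$ |
| least false bias $b_S^*$ | $\sqrt{N(L+d)/n}$ | $N(L+d)=o(n)$ |
| linear bias $b_S^{\rm lin}$ | $N/\sqrt n$ | $N=o(\sqrt n)$ |

Table 1: Order of the error of the expansion in the regular case.

The last row shows where the exponent $1/4$ comes from. For collinear covariates, $\|\tau\|^2$ can be of order $s_n^2$. When $\|\tau\|^2=O(s_n)$, the ranges are as follows.

- For one fixed submodel, the conclusion of GC holds for $s_n=o(\sqrt n)$. With $b_S^*$ in place of $b_S^{\rm lin}$, it holds for $s_n=o(n)$.
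- For all submodels with at most $k$ selected variables, the expansion about $b_S^*$ is uniform when $(s_n+k\log q_n)\,k\log q_n=o(n)$. Here the least false expansions of Kuchibhotla (2018) are also available, and Theorem 1 says when their linear terms can be replaced by those of the FIC.
- For one growing submodel, the expansion about $b_S$ holds when $d+s_n=o(n)$. It is uniform over a nested sequence when $(d+s_n)\log n=o(n)$.

The design condition holds for common random designs, by a standard argument.

**Proposition 1.** *Let $z_i=\sqrt{w_i}\,x_{i,S}$ be independent copies of a vector $z$ with nonsingular second moment matrix. Suppose that $E\exp[(b^\top z)^2/\{KE(b^\top z)^2\}]\le2$ for all $b\neq0$. If $d_S\le N\le cn$, then with probability at least $1-3e^{-N}$,*
$$\Pi_S(N)\le C\,\frac Nn\log\frac{en}N.$$

In Corollary 1 we have $N\ge L+\log n$, so this bound holds for all $S\in\mathcal A$ at once with probability tending to one. With bounded curvature, $\rho_S^2\le2\Pi_S(N)$ for every focus. For logistic regression on such designs, the expansion is therefore uniform whenever $N\le n$ and $NL\log(en/N)=o(n)$. For a bounded number of submodels this condition is exactly $d+\|\tau\|^2=o(n)$.

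## 4 FIC for arbitrary high-dimensional submodels of a linear model

Let $Y=X\beta_n+\sigma\epsilon$ with $\epsilon\sim\mathcal N(0,I_n)$, known $\sigma$ and $\gamma_0=0$. Then $\sigma\tau=X_\gamma\delta/\sqrt n$. We take a linear focus $\mu(\beta)=a^\top\beta$ and write $\hat\Sigma=X^\top X/n$.

Theorem 2 of GC requires $S$ to contain the active set, and its remainder bound carries a factor $p+|S|$. For other submodels GC propose an approximate MSE without proof. We remove both the requirement and the factor.

### 4.1 Desparsified estimator

Let $\hat\beta_S^{\rm Lasso}$ minimize $\|Y-X_Sb\|^2/(2n)+\lambda\|b\|_1$. For a matrix $M_S$ depending only on the design, put $m_S=M_S^\top a_S$ and
$$\hat\mu_S=a_S^\top\hat\beta_S^{\rm Lasso}+m_S^\top X_S^\top(Y-X_S\hat\beta_S^{\rm Lasso})/n,\qquad \zeta_S=\|a_S-\hat\Sigma_Sm_S\|_\infty. \tag{8}$$
One choice of $M_S$ is the nodewise Lasso inverse of van de Geer et al. (2014). It gives $\zeta_S=O(\|a_S\|_1\lambda)$ when its penalties are $O(\lambda)$ and its residual variances are bounded away from zero.

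In this section we set
$$\sigma_SZ_S=\sigma m_S^\top X_S^\top\epsilon/\sqrt n,\qquad \sigma_S^2=\sigma^2m_S^\top\hat\Sigma_Sm_S,\qquad b_S^{\rm lin}=m_S^\top X_S^\top X_\gamma\delta/n-a_\gamma^\top\delta.$$
The bias $b_S^{\rm GC}$ proposed in Section 4.4 of GC is obtained from $b_S^{\rm lin}$ by setting $\delta_j=0$ for $j\in S$.

### 4.2 Arbitrary submodel: theoretical results

Put $Q=2\sigma^2\|\tau\|^2/n+128Kp\lambda^2$. We use three conditions.

**(A1)** $\|b_\theta\|_1^2\le Kp\,b^\top\hat\Sigma b$ whenever $\|b\|_1\le8\|b_\theta\|_1$.

**(A2)** $\lambda\ge4\sigma\sqrt{K\log(p+q_n)/n}$.

**(A3)** For some integer $k>4KQ/\lambda^2$, every principal submatrix of $\hat\Sigma$ of order at most $2k$ has its eigenvalues in $[1/K,K]$.

The compatibility condition (A1) concerns only the protected set, and $\delta$ need not be sparse. Let $\mathcal E=\{\epsilon:\sigma\|X^\top\epsilon\|_\infty\le n\lambda/2\}$.

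**Lemma 3.** *Under (A1) and (A3), for every $S$ and all $\epsilon,\epsilon'\in\mathcal E$,*
$$\|\hat\beta_S^{\rm Lasso}(\epsilon)-\beta_{0,S}\|_1\le \frac Q\lambda,\qquad \|\hat\beta_S^{\rm Lasso}(\epsilon)-\hat\beta_S^{\rm Lasso}(\epsilon')\|_1\le\frac{K\sigma\sqrt{8Q}}{\lambda\sqrt n}\|\epsilon-\epsilon'\|.$$

**Theorem 2.** *Assume (A1)–(A3). There are deterministic numbers $b_S$ such that, for every family $\mathcal A$ and every $\kappa>0$, with probability at least $1-2/(p+q_n)-2|\mathcal A|e^{-\kappa}$,*
$$\big|\sqrt n(\hat\mu_S-\mu_{\rm true})-b_S-\sigma_SZ_S\big|\le4K\sigma\,\frac{\zeta_S}{\lambda}\sqrt{Q\kappa}\qquad\text{for all }S\in\mathcal A. \tag{9}$$
*Moreover, $|b_S-b_S^{\rm lin}|\le\sqrt n\,Q\zeta_S/\lambda$ and $|b_S^{\rm lin}-b_S^{\rm GC}|\le\zeta_S\sum_{j\in S}|\delta_j|$.*

Suppose that $p$ and $\sigma$ are fixed, $\lambda\asymp\sqrt{\log q_n/n}$ and $\max_S\zeta_S=O(\lambda)$. The uniform error is then of order $\{(\|\tau\|^2+\log q_n)L/n\}^{1/2}$. For one submodel it vanishes as soon as $\|\tau\|^2+\log q_n=o(n)$. If $\delta$ is bounded and $\|\tau\|^2=O(s_n)$, the bias proposed by GC is correct up to $o(1)$ for every submodel when $s_n\sqrt{\log q_n}+\log q_n=o(\sqrt n)$.

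Bühlmann and van de Geer (2015) study desparsification under misspecification in the usual square-root sparsity range. Javanmard and Montanari (2018) and Bellec and Zhang (2022) go beyond that range, with centring at the truth, by using the randomness of a Gaussian design. Theorem 2 applies to deterministic designs, and its centre is in general not zero.

## 5 Practical considerations

Write $\Lambda_S=b_S+\sigma_SZ_S$, and suppose that the error in (6) or (9) is $o_P(1)$ uniformly over $\mathcal A$. For any data-dependent nonnegative weights $\hat\omega_S$ that sum to one,
$$\sqrt n\Big(\sum_S\hat\omega_S\hat\mu_S-\mu_{\rm true}\Big)=\sum_S\hat\omega_S\Lambda_S+o_P(1).$$
This covers FIC selection and stepwise searches within $\mathcal A$. The right-hand side is in general not normal.

For given $(\theta_0,\delta)$, the centres can be evaluated without a formula. Simulate one data set and compute $\sqrt n(\hat\mu_S-\mu_{\rm true})-\sigma_SZ_S$. This equals $b_S+o_P(1)$ for all $S\in\mathcal A$ at once.

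A criterion can also be formed without a bias formula, following Jullum and Hjort (2017). Suppose that a pilot estimator satisfies $\sqrt n(\tilde\mu-\mu_{\rm true})=\tilde\Lambda+o_P(1)$, where $\tilde\Lambda$ is a centred linear function of $\xi$. Then
$$(\Lambda_S-\tilde\Lambda)^2+2\,{\rm Cov}(\Lambda_S,\tilde\Lambda)-{\rm Var}\,\tilde\Lambda$$
has expectation $E\Lambda_S^2$. The difference $\Lambda_S-\tilde\Lambda$ is approximated uniformly by the observable $\sqrt n(\hat\mu_S-\tilde\mu)$. In the linear model the two covariance terms are known. The desparsified estimator in the full model is such a pilot in the range where $b_S^{\rm GC}$ is valid, since $b_S^{\rm GC}=0$ for that model.

## 6 Examples: sharpness in logistic regression

Let $\phi$ be the logit function. Fix $\theta_0>0$, and put $p_0=\phi^{-1}(\theta_0)$ and $w=p_0(1-p_0)$.

Divide $n=2km$ binary observations into $k$ groups. In each group a covariate equals $+1$ for $m$ observations and $-1$ for the other $m$. The full model has an intercept and a slope in each group. The focus, which is also the protected parameter, is the mean of the intercepts. In truth all intercepts equal $\theta_0$ and all slopes equal $\alpha>0$.

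Let $\mathcal A$ consist of the $2^k$ submodels that contain all intercepts and any subset of the slopes. Then $B=O(1)$ and
$$\|\tau\|^2=wn\alpha^2,\qquad \sigma_S^2=1/w,\qquad v_S=n^{-1/2}(1,\dots,1)^\top,\qquad \Pi_S(N)\le N/m.$$

**Proposition 2.**

*(i) Let $\alpha\to0$, $m\alpha^2\to\infty$ and $k\le m$. There is $c>0$ such that, for any deterministic numbers $b_S$,*
$$\liminf_{n\to\infty}\ \mathbb P\Big(\max_{S\in\mathcal A}\big|\sqrt n(\hat\mu_S-\mu_{\rm true})-b_S-\sigma_SZ_S\big|\ge c\sqrt{k\|\tau\|^2/n}\Big)>0.$$

*(ii) Let $k=1$, let $S$ be the narrow model, and let $\alpha\to0$. Then $b_S^{\rm lin}=0$, whereas $b_S^*\sim(1-2p_0)\|\tau\|^2/(2w\sqrt n)$.*

*(iii) For the same $k$ and $S$, and every sufficiently small fixed $\alpha$, the variable $\sqrt n(\hat\mu_S-\mu_{\rm true})-b_S^*$ has a normal limit whose variance differs from $\sigma_S^2$.*

In (i) we have $L\asymp k$. Together with Corollary 1, this shows that in this example the uniform expansion holds if and only if $L\|\tau\|^2=o(n)$. The rate $\sqrt{NL/n}$ is attained when $\|\tau\|^2\ge\log n$.

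The law in (ii) and (iii) also arises from $s_n$ orthonormal covariates with disjoint supports, nonzero values $\pm\sqrt{s_n}$, and $\delta_j=1$. In that case $\alpha=\sqrt{s_n/n}$. Hence $s_n=o(\sqrt n)$ is sharp for the FIC bias, and $s_n=o(n)$ is sharp for the FIC variance.

Finally, (C5) cannot be replaced by a condition on single leverages.

**Proposition 3.** *For every $\eta\in(2/3,1)$ there are logistic regressions with $\delta=0$, $d_S\asymp n^\eta$, $h_S=O(d_S/n)$ and a linear focus that satisfy (C1)–(C4) with $B=O(1)$, and for which no deterministic centring of $\sqrt n\,\hat\mu_S/\sigma_S$ has a standard normal limit.*

## 7 Discussion

The two ingredients of the FIC have different ranges of validity. In the regular case its variance is correct up to $N=o(n)$, while its linear bias is guaranteed only up to $N=o(\sqrt n)$. A search over many submodels multiplies the stochastic error by $\sqrt L$.

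There are three limitations. Theorem 1 requires a single linear predictor, whereas the fixed-submodel theorem of GC permits a general smooth likelihood. For normal and Poisson responses, the factor $B$ costs logarithms. Finally, our results describe the error of each submodel estimator, but they do not provide an estimator of its bias when no asymptotically unbiased pilot is available.

## 8 Proofs

### 8.1 Proofs for Theorem 1

We fix $S$ and drop it from the notation, so that $d$ stands for $d_S$. If $0\le\omega_i\le A$ and $\sum_i\omega_i\le AN$, then
$$\sum_i\omega_iu_i^2\le A\,\pi_N(u). \tag{10}$$
Indeed, the sum is largest when all the weight is placed on the $N$ largest $u_i^2$.

Suppose next that $\omega_i\ge0$, that $\sum_i\omega_i\le CB^2N$ and, if the curvature is bounded, that $\omega_i\le C$. Then (4) and (10) give
$$\sum_i\omega_iv_i^2\le CB^2\rho^2. \tag{11}$$
Condition (C5) forces $N<n$, so $N/n\le\pi_N(v)\le\min\{\rho^2,\Pi(N)\}$.

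*Proof of Lemma 1.* Let $\mathcal U$ be a $1/4$-net of the unit sphere of $\mathcal V$, with at most $9^d\le9^N$ points. The norm of a vector in $\mathcal V$, or of an operator on $\mathcal V$, is at most twice the maximum of the corresponding linear or bilinear form over $\mathcal U$.

By (C2),
$$E\|P\xi\|^2\le C(d+\|\tau\|^2). \tag{12}$$
Hence $\|P\tilde E\xi\|\le2E\|P\xi\|\le C\sqrt N$. Under $\tilde{\mathbb P}$, each $\xi_i$ ranges over an interval of length at most $B$. For $u\in\mathcal U$, Hoeffding's inequality gives
$$\tilde{\mathbb P}\big(|u^\top(\xi-\tilde E\xi)|>AB\sqrt N\big)\le2e^{-2A^2N}.$$

Now let $u,u'$ be unit vectors. By (C1) and (C2), $|ED_i^0-1|\le C\min(1,|\tau_i|)$. The Cauchy–Schwarz inequality and (10) give
$$|u^\top(ED^0-I)u'|\le C\sqrt{\pi_N(u')}.$$
In the sum $u^\top(D^0-ED^0)u'$, the $N$ indices with the largest $|u_i'|$ contribute at most $2K\sqrt{\pi_N(u')}$ in absolute value. Over the other indices, $\sum_iu_i^2u_i'^2\le\pi_N(u')/N$. By Hoeffding's inequality, their contribution exceeds $A\sqrt{\pi_N(u')}$ in absolute value with probability at most $2e^{-A^2N/(2K^2)}$. Under $\tilde{\mathbb P}$ this probability is at most doubled.

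Take a union bound over $u\in\mathcal U$ and $u'\in\mathcal U\cup\{v\}$, and choose $A$ large. □

We enlarge $C_1$ so that $C_1^2\ge20K$ and so that (5) also holds with $\xi$ and $D^0$ replaced by their expectations.

*Proof of Lemma 2.* We parametrize the submodel by $t\in\mathcal V$, where $t_i=\sqrt{w_i}\,x_{i,S}^\top(\beta_S-\beta_{0,S})$. Put
$$g(t)=\sqrt n\{\mu(\beta_S,\gamma_{0,S^c})-\mu(\beta_0)\}/\sigma_S,\qquad \mathcal B=\{t\in\mathcal V:\|t\|\le3C_1B\sqrt N\}.$$
Then $\nabla g(0)=v$. By (C5), the ball $\mathcal B$ lies in the region of (C4). On $\mathcal B$ we therefore have
$$\|\nabla^2g\|\le K/\sqrt n,\qquad \|\nabla g-v\|\le CB\rho. \tag{13}$$

For the fixed $y\in G$, write $\psi(t)=(\psi_i(y_i,t_i))_i$, $D(t)={\rm diag}\{D_i(y_i,t_i)\}$ and $\Omega(t)=D(t)+KI$. Put $\|u\|_\Omega^2=u^\top\Omega u$, so that $\|u\|_\Omega\ge\|u\|$. A bar denotes the average over a segment. By (C1), $\log\Omega_i$ is $K$-Lipschitz in $t_i$, and $\Omega_i(0)\le2K$.

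*Step 1: curvature and existence.* We have $|D_i(t)-D_i^0|\le C|t_i|$ if $|t_i|\le1$, and $D_i(t)-D_i^0\ge-2K$ always. For $t\in\mathcal B$ and a unit vector $u\in\mathcal V$, the Cauchy–Schwarz inequality, (5) and (10) give
$$u^\top D(t)u\ge1-C_1\sqrt{\Pi(N)}-C\Big\{\sum_iu_i^2\min(1,t_i^2)\Big\}^{1/2}\ge1-CB\sqrt{\Pi(N)}.$$
By (C5), for all $t\in\mathcal B$ and $u\in\mathcal V$,
$$u^\top D(t)u\ge\tfrac12\|u\|^2,\qquad \|u\|_{\Omega(t)}^2\le(1+2K)\,u^\top D(t)u. \tag{14}$$
The same inequalities hold for averages over segments in $\mathcal B$.

The log-likelihood is thus strongly concave on $\mathcal B$. Its maximizer $\hat t$ over $\mathcal B$ satisfies $\psi(\hat t)^\top\hat t\ge0$, and so
$$\tfrac12\|\hat t\|^2\le\{\xi-\psi(\hat t)\}^\top\hat t\le\|P\xi\|\,\|\hat t\|.$$
By (5), $\hat t$ is interior. It is therefore the only root of $P\psi=0$ in $\mathcal B$, and the root nearest to zero. The same argument, applied to $E\psi$ and $ED$, gives a least false point $t^*\in\mathcal B$.

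*Step 2: linearization.* Let $t'\in\mathcal B$ satisfy $\|P\psi(t')\|\le C_1B\sqrt N$. Put $\Delta=\hat t-t'$ and average over the segment $[t',\hat t]$. Then $P\bar D\Delta=P\psi(t')$, and (14) gives
$$\|\Delta\|_{\bar\Omega}\le C\|P\psi(t')\|. \tag{15}$$
Taking $t'=0$ shows that $\|\hat t\|_{\bar\Omega^0}\le CB\sqrt N$, where $\bar\Omega^0$ is the average over $[0,\hat t]$.

Since $|\partial_t\sqrt{\Omega_i}|\le K\sqrt{\Omega_i}/2$, the oscillation of $\sqrt{\Omega_i}$ on an interval of length $l$ is at most $Kl/2$ times the square root of the average of $\Omega_i$ on that interval. The average $\bar\Omega_i$ is a value taken by $\Omega_i$ on $[t_i',\hat t_i]$. Consequently,
$$\omega_i:=\frac{(\bar D_i-D_i^0)^2}{\bar\Omega_i}\le C\Big(\sqrt{\bar\Omega_i}-\sqrt{\Omega_i(0)}\Big)^2\le C\big(\bar\Omega_i\Delta_i^2+\bar\Omega_i^0\hat t_i^2\big).$$
Thus $\sum_i\omega_i\le CB^2N$, and $\omega_i\le C$ if the curvature is bounded. By (11), the Cauchy–Schwarz inequality and the last part of (5),
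$$|v^\top(\bar D-I)u|\le CB\rho\,\|u\|_{\bar\Omega}\qquad(u\in\mathcal V). \tag{16}$$
Taking $u=\Delta$ and using (13) and (15), we obtain
$$|g(\hat t)-g(t')-v^\top\psi(t')|\le CB\rho\,\|P\psi(t')\|. \tag{17}$$

From now on, $D$ and $\Omega$ without argument are evaluated at $\hat t$. For a unit vector $u\in\mathcal V$, let $\hat u\in\mathcal V$ solve $PD\hat u=u$. By (14), $\|\hat u\|\le2$ and $\|\hat u\|_\Omega\le C$. The vector $e=\hat v-v$ satisfies $e^\top De=v^\top(I-D)e$. Hence (14), and (16) with $t'=\hat t$, give
$$\|\hat v-v\|\le CB\rho. \tag{18}$$

*Step 3: replacing one response.* In the rest of the proof, sums over $i$ are restricted to the indices with $y^{(i)}\in G$, while $j$ runs over all indices. Put
$$\Delta^i=\hat t(y^{(i)})-\hat t,\qquad c_i=\psi_i(y_i',\hat t_i+\Delta_i^i)-\psi_i(y_i,\hat t_i+\Delta_i^i).$$
By (C3), $|c_i|\le B$. Let $\bar D^i$ be the average of $D(t)$ over $[\hat t,\hat t+\Delta^i]\subset\mathcal B$, still computed with the data $y$. Subtracting the two likelihood equations gives
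$$u^\top\bar D^i\Delta^i=u_ic_i\qquad(u\in\mathcal V). \tag{19}$$
Take $u=\Delta^i$, and use (14) and the bound $\|u\|_\infty\le\sqrt h\,\|u\|$ on $\mathcal V$. This gives
$$\|\Delta^i\|\le2B\sqrt h,\qquad \|\Delta^i\|_\infty\le2Bh\le1,\qquad \|\Delta^i\|_\Omega^2\le CB^2h. \tag{20}$$
The last bound uses that each $\Omega_j$ changes by at most a factor $e^K$ along the segment. For the same reason, $|\bar D_j^i-D_j|\le C\Omega_j|\Delta_j^i|$.

Let $u\in\mathcal V$ be a unit vector. We have $u^\top\Delta^i=\hat u^\top D\Delta^i$, while (19) gives $\hat u_ic_i=\hat u^\top\bar D^i\Delta^i$. By the Cauchy–Schwarz inequality and (20),
$$(u^\top\Delta^i-\hat u_ic_i)^2\le C\Big\{\sum_j\Omega_j|\hat u_j|(\Delta_j^i)^2\Big\}^2\le CB^2h\sum_j\Omega_j\hat u_j^2(\Delta_j^i)^2. \tag{21}$$
Define the finite quantity
$$\Gamma=\max_{u\in\mathcal V,\ \|u\|=1}\sum_i(u^\top\Delta^i)^2.$$
Each coordinate functional on $\mathcal V$ has norm at most $\sqrt h$, so $\sum_i(\Delta_j^i)^2\le h\Gamma$ for every $j$. Summing (21) over $i$ yields
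$$\sum_i(u^\top\Delta^i-\hat u_ic_i)^2\le CB^2h^2\,\Gamma. \tag{22}$$
Since $\sum_i\hat u_i^2c_i^2\le4B^2$, it follows that $\Gamma\le8B^2+CB^2h^2\Gamma$. By (C5), $CB^2h^2\le1/2$. Therefore $\Gamma\le16B^2$.

*Step 4: conclusion.* Write $\xi_i'=\psi_i(y_i',0)$. The difference $R(y^{(i)})-R(y)$ is the sum of the following five terms. We bound the sum of squares of each.

1. The term $g(\hat t+\Delta^i)-g(\hat t)-\nabla g(\hat t)^\top\Delta^i$ contributes at most $CB^4h^2$, by (13) and (20).
2. The term $\{\nabla g(\hat t)-v\}^\top\Delta^i$ contributes at most $C\Gamma B^2\rho^2$, by (13).
3. The term $v^\top\Delta^i-\hat v_ic_i$ contributes at most $CB^4h^2$, by (22).
4. The term $(\hat v_i-v_i)c_i$ contributes at most $CB^4\rho^2$, by (18).
5. The last term is $v_i(c_i-\xi_i'+\xi_i)$. The function $\psi_i(y_i',\cdot)-\psi_i(y_i,\cdot)$ is bounded by $B$ and is $C$-Lipschitz on $[-1,1]$. The term is thus at most $CB|v_i|\{\min(1,|\hat t_i|)+2Bh\}$ in absolute value. By (11), it contributes at most $CB^4\rho^2$.

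Since $h\le\rho$, the total is at most $CB^4\rho^2$. □

The next lemma is the entropy method, modified to allow an exceptional set.

**Lemma 4.** *Let $Y$ have $n$ independent coordinates, let $r$ be a median of $R(Y)$, and let $\kappa\ge1$ and $\nu>0$. Suppose that $\mathbb P(Y\notin G)\le e^{-9\kappa}/n$, and that $\sum_{i:\,y^{(i)}\in G}\{R(y^{(i)})-R(y)\}^2\le\nu^2$ for all $y\in G$ and all $y'$. Then*
$$\mathbb P(|R-r|\ge5\nu\sqrt\kappa)\le2e^{-\kappa}.$$

*Proof.* By scaling, take $\nu=1$. Let $Y'$ be an independent copy of $Y$, and put
$$F=\min\{(R-r)_+,5\sqrt\kappa\},\qquad W=\sum_{i=1}^n\{F(Y)-F(Y^{(i)})\}^2.$$
We use two standard inequalities (Boucheron et al., 2013, Theorems 3.1 and 6.15). The Efron–Stein inequality gives ${\rm Var}\,F\le EW/2$. The modified logarithmic Sobolev inequality gives, for $s\ge0$,
$$sE(Fe^{sF})-Ee^{sF}\log Ee^{sF}\le s^2E(We^{sF}).$$

By assumption, $W\le1+25\kappa\sum_i\mathbf 1\{Y\notin G\text{ or }Y^{(i)}\notin G\}$. For $0\le s\le\sqrt\kappa$ we have $1\le e^{sF}\le e^{5\kappa}$, so
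$$E(We^{sF})\le Ee^{sF}+50\kappa e^{-4\kappa}\le2Ee^{sF}.$$
Hence the derivative of $s^{-1}\log Ee^{sF}$ is at most 2 on $(0,\sqrt\kappa]$. Integration gives $\log Ee^{s(F-EF)}\le2s^2$. Markov's inequality with $s=\sqrt\kappa$ then gives $\mathbb P(F-EF\ge3\sqrt\kappa)\le e^{-\kappa}$.

The case $s=0$ shows that $EW\le2$, so ${\rm Var}\,F\le1$. Since $\mathbb P(F=0)\ge1/2$, we obtain $EF\le\sqrt2$. Therefore $\mathbb P(R-r\ge5\sqrt\kappa)\le e^{-\kappa}$. The same argument applies to $-R$. □

*Proof of Theorem 1.* Let $r$ be a median of $R$ under $\tilde{\mathbb P}$, and define
$$b_S=\sigma_Sr-\sqrt n\{\mu_{\rm true}-\mu(\beta_0)\}.$$
The left side of (6) equals $\sigma_S|R-r|$. Since $e^{-9N}\le e^{-9\kappa}/n$, Lemmas 1 and 2 allow us to apply Lemma 4 under $\tilde{\mathbb P}$, with $\nu=CB^2\rho$. Thus the root exists and the bound in (6) holds for this $S$, except with $\tilde{\mathbb P}$-probability $3e^{-\kappa}$. A union bound over $\mathcal A$ proves (6).

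For (7) we use the following fact. If $|R-r_0|\le\varepsilon$ with $\tilde{\mathbb P}$-probability above $1/2$, then $|r-r_0|\le\varepsilon$.

First take $r_0=g(t^*)$. Because $PE\psi(t^*)=0$, condition (C2) gives $E\|P\psi(t^*)\|^2\le Kd$. The variable $v^\top\psi(t^*)-Z$ is centred. By (C1), (C2) and (11), its variance is at most
$$C\sum_iv_i^2\min(1,t_i^{*2})\le CB^2\rho^2.$$
By Markov's inequality, with probability at least $0.9$ we have both $\|P\psi(t^*)\|^2\le20Kd$ and $|v^\top\psi(t^*)-Z|\le CB\rho$. The intersection of this event with $G$ has $\tilde{\mathbb P}$-probability above $1/2$. On it, (17) with $t'=t^*$ gives $|R-g(t^*)|\le CB\rho\sqrt d$. This proves the first bound in (7).

Next take $r_0=v^\top\tau$, and note that $\sigma_Sv^\top\tau=\dot\mu_S^\top J_S^{-1}J_{S\gamma}\delta$. By (17) with $t'=0$, (12) and Markov's inequality,
$$|g(\hat t)-v^\top\xi|\le CB\rho\sqrt{d+\|\tau\|^2}$$
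with $\tilde{\mathbb P}$-probability above $1/2$. By (C2) and (10),
$$|v^\top(E\xi-\tau)|\le K\|\tau\|\Big\{\sum_iv_i^2\min(1,\tau_i^2)\Big\}^{1/2}\le K\rho\|\tau\|.$$
These two inequalities prove the second bound in (7).

Finally, $|{\rm Var}\,Z-1|\le C\sum_iv_i^2\min(1,|\tau_i|)\le C\rho$, and $\sum_i|v_i|^3\le\|v\|_\infty\le\rho$. The Berry–Esseen theorem gives the normal approximation when $\rho$ is small, and the bound is trivial otherwise. □

*Proof of Corollary 1.* For a fixed integer $A\ge1$, apply Theorem 1 with $\kappa=AL$ and with $AN$ in place of $N$. This multiplies $\Pi_S$ and $\rho_S^2$ by at most $A$, so (C5) holds for large $n$. The exceptional probability is at most $3e^{-A}+o(1)$, and $A$ is arbitrary. □

*Proof of Proposition 1.* The space $\mathcal V_S$ is invariant under linear reparametrization, so we may assume $Ezz^\top=I$. For a unit vector $b$ and a set $I$ of size $N$, Markov's inequality gives
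$$\mathbb P\Big(\sum_{i\in I}(b^\top z_i)^2>Ks\Big)\le2^Ne^{-s}.$$
Take $s=6N\log(en/N)$, and a union bound over a $1/4$-net and the at most $(en/N)^N$ sets $I$. Except with probability $e^{-N}$, we have $\|\sum_{i\in I}z_iz_i^\top\|\le2Ks$ for all such $I$.

For independent isotropic sub-Gaussian rows, the smallest singular value is at least $\sqrt n-C\sqrt{d_S}-C\sqrt N$, except with probability $2e^{-N}$ (Vershynin, 2012, Theorem 5.39). For $N\le cn$ its square is at least $n/2$. Dividing the two bounds proves the claim. □

### 8.2 Proofs for Theorem 2

The support bound below follows Bickel et al. (2009). Gaussian concentration was applied to the Lasso fit through its Lipschitz property by Bellec and Tsybakov (2017).

*Proof of Lemma 3.* Write $\hat b$ for a Lasso solution, and let $\Delta=\hat b-\beta_{0,S}$, padded with zeros. Put
$$F=\|X\beta_n-X_S\hat b\|/\sqrt n,\qquad F_0=\sigma\|\tau\|/\sqrt n.$$
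The point $\beta_{0,S}$ is available in every submodel. Comparing the objective at $\hat b$ and at $\beta_{0,S}$ gives, on $\mathcal E$,
$$F^2+\lambda\|\Delta\|_1\le F_0^2+4\lambda\|\Delta_\theta\|_1.$$
If $4\lambda\|\Delta_\theta\|_1\le F_0^2$, the right side is at most $Q$. Otherwise it is at most $8\lambda\|\Delta_\theta\|_1$, so (A1) applies to $\Delta$ and
$$F^2+\lambda\|\Delta\|_1\le8\lambda\sqrt{Kp}\,(F+F_0)\le\tfrac12F^2+\tfrac12F_0^2+64Kp\lambda^2.$$
In both cases $F^2+\lambda\|\Delta\|_1\le Q$, which proves the first claim.

On $\mathcal E$, the optimality conditions give $|X_j^\top(X\beta_n-X_S\hat b)|/n\ge\lambda/2$ for every $j$ in the support of $\hat b$. For a subset $I$ of this support with $|I|\le k$, condition (A3) yields $|I|\lambda^2/4\le KF^2\le KQ$. This excludes $|I|=k$. The whole support therefore has fewer than $k$ elements, and hence at most $4KQ/\lambda^2$.

Let $\hat b'$ be a solution for $\epsilon'\in\mathcal E$. Monotonicity of the subdifferential of the penalty gives $\|X_S(\hat b-\hat b')\|\le\sigma\|\epsilon-\epsilon'\|$. The difference $\hat b-\hat b'$ has at most $8KQ/\lambda^2<2k$ nonzero entries. By (A3),
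$$\|\hat b-\hat b'\|_1\le\frac{\sqrt{8KQ}}\lambda\,\sqrt{\frac Kn}\,\|X_S(\hat b-\hat b')\|.$$
This proves the second claim, and also shows that the solution is unique on $\mathcal E$. □

*Proof of Theorem 2.* By (A2), (A3) and a union bound, $\mathbb P(\epsilon\notin\mathcal E)\le2/(p+q_n)$. Put $e_S=a_S-\hat\Sigma_Sm_S$. Substituting the model into (8) gives
$$\sqrt n(\hat\mu_S-\mu_{\rm true})=b_S^{\rm lin}+\sigma_SZ_S+T_S,\qquad T_S=\sqrt n\,e_S^\top(\hat\beta_S^{\rm Lasso}-\beta_{0,S}).$$
By Lemma 3, the restriction of $T_S$ to $\mathcal E$ is bounded by $\sqrt n\,Q\zeta_S/\lambda$ and is Lipschitz with constant $\nu_S=K\sigma\sqrt{8Q}\,\zeta_S/\lambda$. A Lipschitz extension followed by truncation gives a function $\tilde T_S$ on $\mathbb R^n$ with the same two bounds.

Set $b_S=b_S^{\rm lin}+E\tilde T_S(\epsilon)$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives
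$$\mathbb P\big(|\tilde T_S-E\tilde T_S|>\nu_S\sqrt{2\kappa}\big)\le2e^{-\kappa}.$$
A union bound proves (9). The bound on $|b_S-b_S^{\rm lin}|$ follows from the truncation. Finally, $b_S^{\rm lin}-b_S^{\rm GC}$ is minus the inner product of $e_S$ with $(0_p,(\delta_j)_{j\in S})$, which gives the last bound. □

### 8.3 Proofs for the examples

*Proof of Proposition 2.* Put $p_\pm=\phi^{-1}(\theta_0\pm\alpha)$ and $\bar p=(p_++p_-)/2$.

(i) Let $U_{l\pm}$ be the two cell means in group $l$. Since $k\le m$ and $m\to\infty$, all of them lie in $(0,1)$ with probability tending to one. Including slope $l$ changes $\hat\mu_S$ by $T_l/k$, where
$$T_l=T(U_{l+},U_{l-}),\qquad T(u,u')=\tfrac12\{\phi(u)+\phi(u')\}-\phi\big(\tfrac12(u+u')\big).$$
We set $T_l=0$ where this is undefined. The partial derivatives of $T$ at $(p_+,p_-)$ are $\pm\frac12\phi''(p_0)w\alpha\{1+o(1)\}$, and $\phi''(p_0)>0$. The Taylor remainder is $O_P(1/m)=o_P(\alpha/\sqrt m)$.

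Let primes denote an independent copy of the data. It follows that $\sqrt m(T_l-T_l')/\alpha$ has a nondegenerate normal limit. Each event $\{|T_l-T_l'|\ge\alpha/\sqrt m\}$ thus has probability at least some $c_0>0$ for large $n$. With probability at least $c_0/2$, at least $c_0k/2$ of these events occur.

Let $H$ be the maximum in the statement. The term $\sigma_SZ_S$ does not depend on $S$. Compare the model without slopes with the two models whose slopes are $\{l:T_l>T_l'\}$ and $\{l:T_l<T_l'\}$. The deterministic centres cancel between the two copies, and we obtain
$$\frac{\sqrt n}{k}\sum_l|T_l-T_l'|\le4(H+H').$$
With probability at least $c_0/2-o(1)$, the left side is at least $c_0\alpha\sqrt{k/2}$. Since $H$ and $H'$ have the same law and $\alpha^2=\|\tau\|^2/(wn)$, the claim follows.

(ii) Here $v_S^\top\tau=0$ and $\mu_{\rm true}=\theta_0$, so $b_S^{\rm lin}=0$. Also $b_S^*=\sqrt n\{\phi(\bar p)-\theta_0\}$ and $\bar p=p_0+\frac12w(1-2p_0)\alpha^2+O(\alpha^4)$, which gives the claim.

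(iii) We have $\hat\mu_S=\phi(\bar Y)$. By the delta method, the limiting variance is
$$\frac{p_+(1-p_+)+p_-(1-p_-)}{2\bar p^2(1-\bar p)^2}.$$
This is analytic in $\alpha$, equals $1/w$ at zero, and tends to zero as $\alpha\to\infty$. Being nonconstant, it differs from $1/w$ for all small $\alpha>0$. □

*Proof of Proposition 3.* Let $m=\lfloor k^{1/\eta-1}\rfloor$ and $n=m(k+1)$. Both $m$ and $\sqrt k/m$ grow as positive powers of $k$. Take $k+1$ groups of $m$ observations. Group $j\ge1$ has linear predictor $\theta_0+\gamma_j$, with $\theta_0$ as an offset. Group 0 has linear predictor $\sqrt k\,\mu$, where $\mu=k^{-1}\sum_j\gamma_j$ is the focus.

The truth is $\gamma=0$, and $S$ is the full model. Each row of the design occurs $m$ times, so $h_S\le1/m$. Conditions (C1)–(C4) hold, and $\sigma_S^2\to1/(w+1/4)<4$.

By Hoeffding's inequality, with probability tending to one the group means satisfy $\max_{j\ge1}|\bar Y_j-p_0|\le m^{-2/5}$. The estimator then exists, and the likelihood equations give
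$$\hat\mu=F(\hat s),\qquad F(s)=\frac1k\sum_{j=1}^k\phi(\bar Y_j+s)-\theta_0,\qquad \hat s=\frac{\bar Y_0-\phi^{-1}(\sqrt k\,\hat\mu)}{\sqrt k}.$$
Here $|\hat s|\le k^{-1/2}$, and $F'(s)=1/w+o(1)$ uniformly over $|s|\le k^{-1/2}$. A Taylor expansion gives $F(0)=\{\frac12\phi''(p_0)w+o_P(1)\}/m$, because the linear term is $O_P(n^{-1/2})$ and the cubic term is $O(m^{-6/5})$.

Consequently $\sqrt k\,\hat\mu\ge c\sqrt k/m$ with probability tending to one. On this event, $1-\phi^{-1}(\sqrt k\,\hat\mu)$ is smaller than every power of $1/n$. Therefore
$$\sqrt n\,\hat\mu=\sqrt n\,F\Big(-\frac1{2\sqrt k}\Big)+\frac{\sqrt m\,(\bar Y_0-1/2)}w+o_P(1).$$
The first two terms on the right are independent. The second has a normal limit with variance $1/(4w^2)>4$. After any deterministic centring, the modulus of the characteristic function of $\sqrt n\,\hat\mu$ at $u\ne0$ has upper limit at most $e^{-2u^2}$. This rules out a normal limit with variance $\lim\sigma_S^2<4$. □

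## References

Adamczak, R., Litvak, A. E., Pajor, A., and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the American Mathematical Society*, 23:535–561.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414.

Bellec, P. C. and Tsybakov, A. B. (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. In *Modern Problems of Stochastic Analysis and Statistics*. Springer.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 28:713–743.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37:1705–1732.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

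Bühlmann, P. and van de Geer, S. (2015). High-dimensional inference in misspecified linear models. *Electronic Journal of Statistics*, 9:1449–1473.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Claeskens, G., Cunen, C., and Hjort, N. L. (2019). Model selection via focused information criteria for complex data in ecology and evolution. *Frontiers in Ecology and Evolution*, 7:415.

Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. *Journal of the American Statistical Association*, 98:900–916.

Claeskens, G. and Hjort, N. L. (2026). Focused information criteria. arXiv:2608.01082.

Cook, R. D. and Weisberg, S. (1982). *Residuals and Influence in Regression*. Chapman and Hall.

Gueuning, T. and Claeskens, G. (2017). A high-dimensional focused information criterion. Report KBI_1706, KU Leuven.

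Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Annals of Statistics*, 46:2593–2622.

Jullum, M. and Hjort, N. L. (2017). Parametric or nonparametric: the FIC approach. *Statistica Sinica*, 27:951–981.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Lei, L., Bickel, P. J., and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probability Theory and Related Fields*, 172:983–1079.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Annals of Statistics*, 17:382–400.

Pandhare, S. C. and Ramanathan, T. V. (2023). The robust desparsified lasso and the focused information criterion for high-dimensional generalized linear models. *Statistics*, 57:1–25.

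Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16:356–366.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, 116:14516–14525.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42:1166–1202.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, pages 210–268. Cambridge University Press.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, 50:1–25.
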